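# Sharp Speed Limits for Surface-Based Position Tracking of a Quadrotor UAV with Clipped Total Thrust

Claude

*Autonomous unpublished manuscript*

**Abstract.** The surface-based position controller of Ramp and Papadopoulos has a region of attraction that does not involve the initial position and velocity errors. This paper studies for which commands that property survives when the total thrust is clipped, assuming that the attitude loop still aligns the thrust axis exponentially. Let $F>g$ be the thrust limit per unit mass, and let $T_1,T_2$ be the time constants of the position loop. For all gains, the errors remain bounded, for every initial error and every strictly feasible command of speed at most $V$, if and only if $V<V_1=(T_1+T_2)\sqrt{F^2-g^2}$. Below $V_1$, such commands are tracked exponentially if their jerk is small enough. At $V_1$, divergence occurs even for commands of arbitrarily small acceleration. If the jerk is unrestricted, a second limit $V_2=\sqrt{T_1T_2}\sqrt{F^2-g^2}$ appears. Above it, the vehicle can remain at full thrust forever with a nonzero error. At or below it, every strictly feasible command is tracked from every initial error, provided that the damping ratio exceeds a constant depending only on $F/g$.

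## I. Introduction

A quadrotor corrects its position by pointing its thrust along a demanded force. In the most common designs this force is linear in the position and velocity errors, so a large error asks for more thrust than the motors can give. The simplest remedy is to keep the direction of the demand and clip its magnitude.

Geometric tracking control with a linear position loop was developed in [1]. A surface-based version was given in [2], with a region of attraction that restricts only the attitude and angular velocity errors. A recent analysis of the cascade by sliding variables appears in [3]. However, these proofs assume that the demanded thrust is delivered. For position commands, [2] relies on the observation that the thrusts stay admissible when the command has a "reasonable rate".

Global tracking with bounded inputs is possible if the controller is redesigned, for example by nested saturations [4], or by saturating only the feedback term within a thrust reserve [5]. However, such results do not describe the linear law with clipped total thrust, whose error dynamics depend on the command.

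The closest results concern the scalar double integrator under saturated linear feedback. This system is not input-to-state stable, even for small disturbances [6]. Disturbances with a bounded integral were studied in [7], and it was shown in [8] that gains can be chosen to keep the state bounded under them. The acceleration of a command of bounded speed is a signal of this kind. However, [7], [8] give sufficient conditions for boundedness, rather than exact limits or convergence to a command. Sufficient conditions for the stability of forced oscillations can be obtained from non-quadratic criteria [9].

This paper asks which rates are reasonable for the controller of [2], if its region of attraction is to remain independent of the position error under clipping. The answer is a limit on the *speed* of the command, although the vehicle model has no preferred velocity. The contributions are:

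(1) The exact speed limit $V_1$ for boundedness is found for all gains and all thrust-to-weight ratios above one, including the behavior at the limit itself. It is also the exact limit for tracking commands of sufficiently small jerk.

(2) For commands of unrestricted jerk, global tracking is shown to fail above a second speed $V_2\le V_1/2$, for all gains. For sufficiently overdamped gains, this second limit is proved to be exact.

(3) The failures are exact solutions of the complete closed loop on SE(3), with zero attitude error. The diverging solutions also respect the individual rotor limits, whenever a quarter of the total thrust limit lies strictly between them.

The positive results constrain only the total thrust and assume that the attitude loop converges. To the best of our knowledge, neither limit has been identified before.

## II. Quadrotor Kinetics Model

The model is that of [2]:

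$$
\dot x=v,\qquad m\dot v=-mgE_3+fRe_3,\qquad \dot R=RS(\omega),\qquad J\dot\omega={}^bu-\omega\times J\omega. \tag{1}
$$

Here $x,v\in\mathbb R^3$ are the position and velocity, $R\in\mathrm{SO}(3)$ is the attitude, $\omega$ is the body angular velocity, and $S$ is the cross product map. The vectors $E_3$ and $e_3$ are the vertical and the body thrust axis. The total thrust $f$ and the moment ${}^bu$ are an invertible linear function of the four rotor thrusts $f_i$, and ${}^bu=0$ corresponds to $f_i=f/4$.

The total thrust is restricted to $[0,\bar f]$, with $\bar f>mg$. We write

$$
\mathbf g=gE_3,\qquad F=\bar f/m,\qquad F_h=\sqrt{F^2-g^2}.
$$

Thus $F_h$ is the largest acceleration available in level flight. The Euclidean norm is $|\cdot|$, and $\Pi$ is the projection onto the ball of radius $F$ centered at the origin.

For $V>0$, $g<B<F$ and $0<j\le\infty$, let $\mathcal C(V,B,j)$ be the set of smooth commands $x_d:[0,\infty)\to\mathbb R^3$ with

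$$
|\dot x_d|\le V,\qquad |D|\le B,\qquad |\dot D|\le j,\qquad\text{where } D=\mathbf g+\ddot x_d. \tag{2}
$$

The condition $B<F$ is what we mean by strict feasibility.

## III. Quadrotor Tracking under Clipped Thrust

### A. Position Controlled Mode

*1) Position tracking controller:* Let $e_x=x-x_d$, $e_v=v-\dot x_d$ and $s_x=k_xe_x+k_ve_v$. For gains $a,k_x,k_v>0$, the force demanded in [2] is $mp$, where

$$
p=D-\frac{k_x}{k_v}e_v-\frac am s_x=D-k_1e_x-k_2e_v. \tag{3}
$$

The time constants $T_1,T_2$, the coefficients $k_1,k_2$ and the damping ratio $\zeta$ are

$$
T_1=\frac{k_v}{k_x},\quad T_2=\frac m{ak_v},\quad k_1=\frac1{T_1T_2},\quad k_2=\frac1{T_1}+\frac1{T_2},\quad \zeta=\frac{T_1+T_2}{2\sqrt{T_1T_2}}\ge1.
$$

The thrust law of [2], clipped to the admissible interval, is

$$
f=m\,\mathrm{sat}(p\cdot Re_3),\qquad \mathrm{sat}(s)=\min\{F,\max\{0,s\}\}. \tag{4}
$$

Let $e_{3_x}$ be a unit vector with $p=|p|e_{3_x}$. A **flight** is a solution of (1), (4) on $[0,\infty)$ along which

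$$
|Re_3-e_{3_x}|\to0\quad\text{exponentially}. \tag{5}
$$

The constants in (5) may depend on the flight. No restriction is placed on $e_x(0)$ or $e_v(0)$.

Property (5) is all that we use about the attitude loop. In [2], that loop tracks an attitude $R_x$ built from $R_xe_3=e_{3_x}$ and a heading vector. Its error equations do not contain $f$, so clipping leaves them unchanged. In the position-independent region of [2], the function $\Psi=\frac12\mathrm{tr}(I-R_x^TR)$ decays exponentially [2, Prop. 3], provided that $R_x$ remains defined and the moment is delivered. Then (5) follows from $|Re_3-e_{3_x}|^2\le2\Psi$.

*2) Position error dynamics:* Define

$$
h=\Pi(p)-D,\qquad q=p-\Pi(p),\qquad \Delta=(f/m)Re_3-\Pi(p).
$$

The vector $q$ is the part of the demand that is cut off. Then

$$
\dot e_x=e_v,\qquad \dot e_v=h+\Delta=-k_1e_x-k_2e_v-q+\Delta. \tag{6}
$$

Since $|D|\le F$, the projection satisfies $q\cdot h\ge0$. For $c=e_{3_x}\cdot Re_3$ we have $c\,\mathrm{sat}(|p|)\le\mathrm{sat}(c|p|)\le\mathrm{sat}(|p|)$. Therefore

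$$
|\Delta|\le F(1-c)+F|Re_3-e_{3_x}|\le2F|Re_3-e_{3_x}|,
$$

and $\Delta$ decays exponentially on every flight.

### B. The First Speed Limit

Define

$$
V_1=(T_1+T_2)F_h=\Big(\frac{k_v}{k_x}+\frac m{ak_v}\Big)\sqrt{F^2-g^2}. \tag{7}
$$

**Proposition 1.** Fix any gains, any $B\in(g,F)$ and any $j\in(0,\infty]$.

(i) If $V<V_1$, every flight with a command in $\mathcal C(V,B,j)$ satisfies

$$
\limsup_{t\to\infty}\,(|e_x|+|e_v|)\le K,
$$

where $K$ depends only on $V,F,g,T_1,T_2$.

(ii) If $V\ge V_1$, there is a command in $\mathcal C(V,B,j)$ and a flight with $R\equiv R_x$, $f\equiv\bar f$ and $|e_x|\to\infty$. If $V>V_1$, the growth can be linear in time. The four rotor thrusts can be kept arbitrarily close to $\bar f/4$ throughout the flight.

**Proof.** See Appendix A for (i) and Section IV for (ii).

The limit depends on neither $B$ nor $j$, so no smoothing of the command raises it. The proof of (i) also allows faster vertical motion. The speed bound can be replaced by $\dot x_d\in\vartheta\mathcal E$ with $\vartheta<1$, where $\mathcal E$ is the centered solid ellipsoid with horizontal semi-axes $V_1$ and vertical semi-axis $(T_1+T_2)F$.

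For commands of small jerk, boundedness improves to tracking.

**Proposition 2.** For any gains, any $V<V_1$ and any $B\in(g,F)$, there is $j>0$ such that $(e_x,e_v)\to0$ exponentially on every flight with a command in $\mathcal C(V,B,j)$.

**Proof of Proposition 2.**

(a) *Choice of $j$:* By Proposition 1(i), there is $\bar q>0$, independent of $j$, such that $|q|\le\bar q$ eventually on every flight. Take $j=k_2(F-B)^2/(2\bar q)$. If $q\ne0$, then $|\Pi(p)|=F$ and $|h|\ge F-B$. Hence $|q\cdot\dot D|\le\frac12k_2|h|^2$ for all large $t$.

(b) *Lyapunov candidate:* Let

$$
G=\tfrac12k_1|e_v|^2+\tfrac12|p-D|^2-\tfrac12|q|^2.
$$

The gradient of $\frac12|q|^2$ with respect to $p$ is $q$. Using $p-D=h+q$ and (6),

$$
\dot G=-k_2|h|^2-q\cdot\dot D+(k_1e_v-k_2h)\cdot\Delta.
$$

The function $G$ is bounded and the last term is integrable. By (a), $h$ is square integrable.

(c) *Exponential convergence:* Since $\dot p$ and $\dot D$ are bounded, $h$ is Lipschitz in time, so $h\to0$. Eventually $|h|<F-B$, and therefore $q=0$. From then on, (6) is a stable linear system with an exponentially decaying input. ∎

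### C. The Second Speed Limit

Without a bound on the jerk, tracking can fail well below $V_1$. Define

$$
V_2=\sqrt{T_1T_2}\,F_h=\frac{V_1}{2\zeta}. \tag{8}
$$

**Proposition 3.**

(i) For any gains and any $V>V_2$, there are $B<F$, a horizontal circular command in $\mathcal C(V,B,\infty)$, and a periodic flight with $R\equiv R_x$, $f\equiv\bar f$ and $|e_x|$ equal to a positive constant.

(ii) There is $\zeta_0$, depending only on $F/g$, such that the following holds for $\zeta\ge\zeta_0$. For every $B\in(g,F)$ and every command in $\mathcal C(V_2,B,\infty)$, the errors $(e_x,e_v)$ tend to zero exponentially on every flight.

**Proof.** See Section IV for (i) and Appendix B for (ii).

The idea behind (ii) is geometric. A small error can keep the thrust saturated only if the command itself uses nearly all of the thrust. Its velocity then moves quickly inside a ball of radius $V$, so its acceleration must keep turning. This is the mechanism of Fáry's lower bound on the curvature of a closed curve confined to a ball [10]. Clipping does not remove the feedback perpendicular to the thrust, so the turning dissipates the error. The speed $V_2$ is the largest for which the forced turning is sufficient.

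## IV. Flights at Full Thrust

The negative results are obtained by choosing the motion of the vehicle first and then solving for the command.

Identify the horizontal plane with $\mathbb C$. Let $L(s)=s^2+k_2s+k_1$, and write $\mathcal L=L(d/dt)$. Choose smooth functions $\phi(t)$ and $\kappa(t)\ge1$, and let $x,x_d$ satisfy

$$
\ddot x=F_h\mathrm e^{i\phi},\qquad \mathcal Lx_d=\mathcal Lx+(\kappa-1)(\ddot x+\mathbf g). \tag{9}
$$

Substitution in (3) gives $p=\kappa(\ddot x+\mathbf g)$, and $|\ddot x+\mathbf g|=F$. The direction of $p$ has the constant vertical component $g/F$, so $R_x$ is well defined for a fixed horizontal heading vector.

Set $R=R_x$. Then (4) gives $f=\bar f$, and the translational equation holds. The moment required by (1) is the one that the attitude law of [2] produces at zero attitude error. Thus (9) defines an exact closed-loop flight.

We use the following standard property of the Hurwitz polynomial $L$. If $\mathcal Lw$ is $O(t^\nu)$ or $o(1)$ as $t\to\infty$, then so is $w$.

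**Proof of Proposition 3(i).** For $0<\Omega<\sqrt{k_1}$, take

$$
\phi=\Omega t,\qquad \kappa=\frac{k_1}{\Omega^2},\qquad x=-\frac{F_h}{\Omega^2}\mathrm e^{i\Omega t},\qquad x_d=\frac{k_2\dot x}{L(i\Omega)}+\frac{\kappa-1}{k_1}\mathbf g.
$$

These satisfy (9), and

$$
|\dot x_d|=\frac{k_2F_h}{|L(i\Omega)|},\qquad |\ddot x_d|=\frac{k_2\Omega F_h}{\sqrt{(k_1-\Omega^2)^2+k_2^2\Omega^2}}<F_h. \tag{10}
$$

The command is therefore strictly feasible, and its speed tends to $V_2$ as $\Omega\uparrow\sqrt{k_1}$. The error has constant norm, and its vertical component is $-(\kappa-1)g/k_1\ne0$. ∎

**Proof of Proposition 1(ii).**

(a) *Divergence at the limit:* For large $t$, take $\phi=t^{4/5}$, $\Omega=\dot\phi$, $\kappa=k_1/\Omega^2$ and

$$
\dot x=-iF_h\Big(\Omega^{-1}\mathrm e^{i\phi}+\int_t^\infty(\Omega^{-1})'\,\mathrm e^{i\phi}\,dt\Big).
$$

One integration by parts shows that the integral converges and is $O(t^{-3/5})$. Also, $\ddot x=F_h\mathrm e^{i\phi}$. Let $x_d$ be any solution of (9). Differentiation gives

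$$
\mathcal L\dot x_d=k_2\ddot x+\big[k_1\dot x+(\kappa\ddot x)'+\dot\kappa\,\mathbf g\big]. \tag{11}
$$

The terms $\mp ik_1F_h\Omega^{-1}\mathrm e^{i\phi}$ in the bracket cancel. What remains is $O(t^{-3/5})$, as are all its derivatives.

The function $u_0=k_2F_h\mathrm e^{i\phi}/L(i\Omega)$ satisfies $\mathcal Lu_0=k_2\ddot x+O(t^{-6/5})$. Hence $\dot x_d=u_0+O(t^{-3/5})$, and

$$
|\dot x_d|=\frac{V_1}{\sqrt{(1+T_1^2\Omega^2)(1+T_2^2\Omega^2)}}+O(t^{-3/5}).
$$

Since $\Omega^2$ is proportional to $t^{-2/5}$, we have $|\dot x_d|<V_1$ for all large $t$.

(b) *Divergence above the limit:* For $c>0$, take $\phi=\sqrt{2t/c}$, $\kappa=1+2k_1ct$ and

$$
x=F_hc^2(3-3i\phi-\phi^2)\mathrm e^{i\phi}-2c(t-T_1-T_2)\mathbf g.
$$

The horizontal velocity is $F_hc(1-i\phi)\mathrm e^{i\phi}$, and $\ddot x=F_h\mathrm e^{i\phi}$. Equation (9) becomes

$$
\mathcal Lx_d=F_h\big[1+(k_2+3k_1c)\,c\,(1-i\phi)\big]\mathrm e^{i\phi}. \tag{12}
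$$

Thus $\mathcal L\dot x_d=(k_2+3k_1c)F_h\mathrm e^{i\phi}+o(1)$. Since $\mathcal L\mathrm e^{i\phi}=k_1\mathrm e^{i\phi}+o(1)$, it follows that $|\dot x_d|\to V_1+3cF_h$. If $V>V_1$, this is less than $V$ for small $c$.

(c) *Growth of the error:* By (9), $\mathcal Le_x=-(\kappa-1)(\ddot x+\mathbf g)$. In both constructions, the first two derivatives of the right side are $O(\kappa\dot\phi)$. Hence

$$
e_x=-\frac{\kappa-1}{k_1}(\ddot x+\mathbf g)+O(\kappa\dot\phi).
$$

So $|e_x|$ grows like $t^{2/5}$ in (a), and $|e_x|\sim2cFt$ in (b).

(d) *Constraints:* Differentiating (11) and (12) shows that $x_d^{(n)}\to0$ for every $n\ge2$. The attitude $R_x$ is a smooth periodic function of $\phi$, and $\dot\phi,\ddot\phi\to0$. Hence ${}^bu\to0$ and $f_i\to\bar f/4$. Moving the time origin far enough forward gives all the assertions. ∎

## V. Numerical Example

The formulas are evaluated for the vehicle and gains of [2]:

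$$
m=1.34\ \mathrm{kg},\qquad k_x=900,\qquad k_v=60,\qquad a=0.5540514.
$$

We take $\bar f=80$ N, the sum of the four rotor limits. Then $T_1=0.0667$ s, $T_2=0.0403$ s, $\zeta=1.03$ and $F_h=58.9\ \mathrm{m/s^2}$, so

$$
V_1=6.30\ \mathrm{m/s},\qquad V_2=3.05\ \mathrm{m/s}.
$$

These are ordinary flight speeds, although the thrust-to-weight ratio exceeds six.

For $\Omega=2$ rad/s, the command in (10) is a circle of radius 3.1 m, flown at 6.2 m/s. Following it requires 21 N. The same closed loop also has a solution that circles forever at 80 N, with radius 14.7 m and 2.4 m below the command. We do not claim that this solution is attracting.

Halving both time constants halves both limits. A faster position loop therefore reduces the range of speeds over which recovery from every initial error is guaranteed.

## VI. Conclusion

With clipped total thrust and a convergent attitude loop, the position-independent guarantee of the surface-based controller is subject to a limit on the speed of the command. For boundedness, and for tracking commands of small jerk, the exact limit is $F_h$ times the sum of the two time constants. For unrestricted jerk and sufficiently large damping, it is $F_h$ times their geometric mean.

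The constants $\zeta_0$ in Proposition 3 and $j$ in Proposition 2 were not computed. In particular, for the gains of [2], $V_1$ is proved exact, while $V_2$ is proved only to be an upper bound for unrestricted jerk. It remains open whether one can take $\zeta_0=1$, and how the positive results change under a moment constraint.

## Appendix A

Here the unit of acceleration is $F$ and the unit of time is $T_1+T_2$. Thus $F=1$, $0<g<1$, and $k_1=k_2=\epsilon^{-2}$, where $\epsilon=1/(2\zeta)\le1/2$. Also $V_1=\sqrt{1-g^2}$, $V_2=\epsilon V_1$, and

$$
\mathcal E=\Big\{u:\ \frac{u_1^2+u_2^2}{1-g^2}+u_3^2\le1\Big\}.
$$

The proof uses an energy function of the type that is standard for the saturated double integrator, and estimates it over long time intervals (compare [11]).

**Proposition A.** Let $0<\vartheta<1$ and $b>0$. Suppose that $z,\tilde v$ are locally Lipschitz on a half-line and satisfy, almost everywhere,

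$$
\dot{\tilde v}=A-\mathbf g,\qquad \dot z=\tilde v-\tilde u+A-\mathbf g,\qquad |A|\le1,\qquad \big||z|A+z\big|\le b,\qquad \tilde u\in\vartheta\mathcal E. \tag{13}
$$

(i) The quantity $\limsup(|z|+|\tilde v|)$ is bounded by a constant depending only on $g,\vartheta,b$.

(ii) If also $|\tilde u|\le b$, this constant can be chosen to tend to zero as $b\to0$, for fixed $g$.

**Proof of Proposition A.**

(a) *Lyapunov candidate:* Define the nonnegative, radially unbounded function

$$
H=\tfrac12|\tilde v-\mathbf g|^2+|z|+\mathbf g\cdot z.
$$

Let $n=-z/|z|$ when $z\ne0$, and let $n=E_3$ otherwise. Since $\dot z=0$ almost everywhere on $\{z=0\}$,

$$
\dot H=(\tilde v-\mathbf g)\cdot(A-\mathbf g)-(n-\mathbf g)\cdot\dot z=(\tilde v-n)\cdot(A-n)+(n-\mathbf g)\cdot(\tilde u-n).
$$

The ellipsoid enters through the identity

$$
\max_{u\in\mathcal E}\,(n-\mathbf g)\cdot u=\sqrt{(1-g^2)(1-n_3^2)+(n_3-g)^2}=1-gn_3=(n-\mathbf g)\cdot n.
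$$

Moreover, $|A-n|\le2$ and $|z||A-n|\le b$. With $c_0=(1-\vartheta)(1-g)$, we obtain

$$
\dot H\le-c_0+(b+2)\frac{1+|\tilde v|}{1+|z|}. \tag{14}
$$

(b) *Estimate over an interval:* Suppose that $H(t_0)=M^2$ with $M\ge100$, and let $I=[t_0,t_0+M/20]$. We have $|\tilde v(t_0)|\le\sqrt2M+1$. On $I$,

$$
|\tilde v-\tilde v(t_0)|\le M/10,\qquad |\dot z-\tilde v|\le3,\qquad |\tilde v|+3\le2M.
$$

If $|\tilde v(t_0)|<M$, then $|z(t_0)|\ge M^2/5$, so $|z|\ge M^2/10$ on $I$. Otherwise, the component of $z$ along $\tilde v(t_0)$ increases on $I$ at a rate between $M/2$ and $2M$, and can be used as the integration variable. In both cases,

$$
\int_I\frac{dt}{1+|z|}\le\frac4M\log(1+M^2).
$$

By (14), for $t\in I$,

$$
H(t)\le M^2-c_0(t-t_0)+8(b+2)\log(1+M^2). \tag{15}
$$

(c) *Boundedness:* Choose $M_0\ge100$ so that, for all $M\ge M_0$, the right side of (15) is at most $M^2-1$ at the end of $I$. Iterating, we find that $H\le M_0^2$ at some finite time. Each later excursion above this level ends within one interval of length $M_0/20$. During it, $H\le M_0^2+8(b+2)\log(1+M_0^2)$. This proves (i).

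(d) *Small $b$:* Suppose that (ii) fails along a sequence $b\to0$. For small $b$ we have $\tilde u\in\frac12\mathcal E$, so (i) gives a common ultimate bound. Shift the solutions by sufficiently large times and apply the Arzelà–Ascoli theorem, taking a weak-* limit of $A$. This yields a bounded, nonzero solution on all of $\mathbb R$ of

$$
\dot{\tilde v}=A-\mathbf g,\qquad \dot z=\tilde v+\dot{\tilde v},\qquad |A|\le1,\qquad |z|A+z=0.
$$

Along it, $H_0=\frac12|\tilde v|^2+|z|+\mathbf g\cdot z$ satisfies $\dot H_0=\dot{\tilde v}\cdot(\tilde v-\dot z)=-|\dot{\tilde v}|^2$. Hence $\dot{\tilde v}\in L^2(\mathbb R)$.

Any limit of time shifts toward $-\infty$ therefore has $A=\mathbf g$. Since $g<1$, it has $z=0$, and then $\tilde v=0$. So $H_0\to0$ as $t\to-\infty$. As $H_0$ is nonnegative and nonincreasing, it vanishes identically, which is a contradiction. ∎

**Proof of Proposition 1(i).** Along a flight, set

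$$
\tilde v=v+\int_t^\infty\Delta,\qquad \tilde u=\dot x_d+\int_t^\infty\Delta,\qquad z=e_x+\tilde v,\qquad A=\Pi(p).
$$

The differential equations in (13) hold. Put $w=\tilde u+\epsilon^2D$ and $\ell=\max\{|w-z|,\epsilon^2\}$. Then $\epsilon^2p=w-z$ and $\ell A=w-z$. Consequently,

$$
\big||z|A+z\big|=\big|(|z|-\ell)A+w\big|\le2|w|+\epsilon^2\le2|\tilde u|+3\epsilon^2.
$$

If $\dot x_d\in\vartheta\mathcal E$ with $\vartheta<1$, then $\tilde u\in\frac{1+\vartheta}2\mathcal E$ for all large $t$. Proposition A(i), with $b=3$, bounds $e_x=z-\tilde v$ and $e_v=\tilde v-\tilde u$. For commands in $\mathcal C(V,B,j)$, take $\vartheta=V/V_1$. ∎

If $|\dot x_d|\le V_2$, then eventually $|\tilde u|\le2\epsilon$. For small $\epsilon$, Proposition A(ii) applies with $b=6\epsilon$. Since $e_x+e_v=z-\tilde u$, every such flight satisfies, in the original units,

$$
\limsup_{t\to\infty}\frac{|e_x+(T_1+T_2)e_v|}{F(T_1+T_2)^2}<\eta(\epsilon), \tag{16}
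$$

where the function $\eta$ depends only on $F/g$ and tends to zero as $\epsilon\to0$.

## Appendix B

**Proof of Proposition 3(ii).** Now take $F$ as the unit of acceleration and $\sqrt{T_1T_2}$ as the unit of time. Then $k_1=1$, $k_2=1/\epsilon$ and $V_2^2=1-g^2$. Write $e=e_x$, $y=e_x+e_v/\epsilon$ and $u=\dot x_d$. The dynamics are

$$
\dot e=\epsilon(y-e),\qquad \dot y=\dot e+(h+\Delta)/\epsilon,\qquad \dot u=D-\mathbf g,\qquad y=-h-q. \tag{17}
$$

The speed bound reads

$$
\mu:=1-g^2-|u|^2\ge0.
$$

By (16), we may discard a finite time interval and assume $\epsilon^2|y|\le\eta(\epsilon)$.

Below, $c$ and $C$ are positive constants that depend only on $g$, and $\epsilon$ is sufficiently small. Until step (g), derivatives are computed with $\Delta=0$.

(a) *Lyapunov candidate:* Set

$$
\theta=\frac{1-g}2,\qquad w=\epsilon u+\mathbf g,\qquad r=\sqrt{1-2\epsilon\,\mathbf g\cdot u+\epsilon^2|u|^2},\qquad \rho=\frac{|y|}r.
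$$

Note that $|r-1|\le\epsilon$. With $s_+=\max\{s,0\}$, define

$$
\begin{aligned}
W_0&=r|y|+\mathbf g\cdot e+\epsilon u\cdot(2y-e),\\
W_1&=\sqrt{\theta^2\rho^2+|e+\rho w|^2}-\theta\rho,\\
W_2&=-\mu\,\epsilon u\cdot(y+\rho w),\\
N&=\sqrt{\theta^2|e|^2+(\mathbf g\cdot e)_+^2}.
\end{aligned}
$$

For a small $\sigma>0$, fixed in step (g), let

$$
W=W_0+\sigma(W_1+W_2),\qquad \mathcal W=\max\{W,N\}.
$$

The function $W$ is $C$-Lipschitz in $y$, and

$$
\big|W-|y|-\mathbf g\cdot e\big|\le C(\sigma+\epsilon)(|y|+|e|),\qquad N-\mathbf g\cdot e\ge\tfrac12\theta^2|e|. \tag{18}
$$

For small $\sigma+\epsilon$, it follows that $c(|e|+|y|)\le\mathcal W\le C(|e|+|y|)$.

(b) *The region $W<N$:* Here (18) gives $e\ne0$ and

$$
|y|\le N-\mathbf g\cdot e+C(\sigma+\epsilon)|e|.
$$

If $\mathbf g\cdot e\ge0$, then $|\nabla N|\le\theta+g=1-\theta$. If $\mathbf g\cdot e<0$, then $N=\theta|e|$ and $|\nabla N|=\theta$. In both cases, $|\nabla N|(N-\mathbf g\cdot e)\le(1-\theta)N$. For small $\sigma+\epsilon$, we conclude that

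$$
\dot N=\epsilon(\nabla N\cdot y-N)\le-\tfrac12\epsilon\theta N. \tag{19}
$$

(c) *The region $W\ge N$:* Here (18) gives $|e|\le C|y|$. Away from $(e,y)=0$, define

$$
\delta=\epsilon\rho,\qquad P=\frac y\rho+w,\qquad Y=P-\mathbf g,\qquad \alpha=Y+D=P+\dot u,
$$

$$
\beta=\frac e\rho+w,\qquad \xi=\frac h\delta-u,\qquad \chi=u\cdot P,\qquad \Gamma=|\xi|^2+\frac{q\cdot h}{\delta^2},
$$

$$
Q=|Y|^2+2Y\cdot D+1=|\alpha|^2+1-|D|^2.
$$

The vectors $P,Y,\alpha,\beta$ are bounded by $C$, and

$$
\Gamma\ge|\xi|^2,\qquad Q\ge\max\{|\alpha|^2,\ (|Y|-1)^2,\ 1-B^2\}. \tag{20}
$$

From (17) we have $\dot e=\delta(P-\beta)$ and $y\cdot h=-|h|^2-q\cdot h$. Therefore

$$
\frac{y\cdot\dot y}{\rho\delta}=\frac y\rho\cdot(P-\beta)-|u|^2-2u\cdot\xi-\Gamma,\qquad \frac{\rho r\dot r}\delta=(\epsilon u-\mathbf g)\cdot\dot u. \tag{21}
$$

The sum of these two expressions is $\delta^{-1}\frac d{dt}(r|y|)$. The remaining terms of $W_0$ contribute to $\dot W_0/\delta$ the amount

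$$
w\cdot(P-\beta)+2|u|^2+2u\cdot\xi+\dot u\cdot(2Y-\beta-\epsilon u+\mathbf g).
$$

Adding, and using $|P|^2+2Y\cdot\dot u=Q-1+g^2$, gives the exact identity

$$
\dot W_0/\delta=Q-\alpha\cdot\beta-\Gamma-\mu. \tag{22}
$$

The last term is where the value of $V_2$ enters.

The difference of the two expressions in (21) is $r^2\dot\rho/\delta$. Substituting $\dot u=\alpha-P$ gives

$$
r^2\dot\rho/\delta=|Y|^2-1+\mu-\frac y\rho\cdot\beta+(\mathbf g-\epsilon u)\cdot\alpha-2u\cdot\xi-\Gamma.
$$

By (20),

$$
|\dot\rho|/\delta\le|\beta|/r+C\big(\mu+\sqrt Q+\sqrt\Gamma+\Gamma\big). \tag{23}
$$

(d) *Bound on $Q$:* We claim that

$$
Q\le C(\epsilon^2+\epsilon\delta)(\Gamma+\chi^2). \tag{24}
$$

The definitions give

$$
Y=-q/\rho-\epsilon\xi,\qquad |Y|^2-1=2\epsilon(2u\cdot Y-\chi). \tag{25}
$$

If $\epsilon|\xi|\ge1/4$, then $\epsilon^2\Gamma\ge1/16$, and (24) holds because $Q$ is bounded.

Otherwise, (25) shows that $\nu=|q|/\rho$ lies in $[1/2,2]$. Thus the thrust is saturated, and $h=n-D$ with $n=q/|q|$. The inequality $|n-h|\le1$ and the definition of $\Gamma$ yield

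$$
|h|^2\le2n\cdot h,\qquad 0\le n\cdot h\le2\epsilon\delta\,\Gamma. \tag{26}
$$

Since $u\cdot n=n\cdot h/\delta-n\cdot\xi$,

$$
|u\cdot n|\le\min\{1,\ 2\epsilon\Gamma+\sqrt\Gamma\}\le2\sqrt\Gamma.
$$

The first identity in (25) now gives $|u\cdot Y|\le C\sqrt\Gamma$. Using both identities,

$$
|Y+n|\le|1-\nu|+\epsilon|\xi|\le\big||Y|-1\big|+2\epsilon|\xi|\le C\epsilon\big(\sqrt\Gamma+|\chi|\big).
$$

Finally, by (26),

$$
Q=|Y+n|^2-2(Y+n)\cdot h+2n\cdot h\le2|Y+n|^2+4n\cdot h.
$$

Together with (26), this proves (24).

(e) *Derivative of $W_1$:* Put $\Sigma=\sqrt{\theta^2+|\beta|^2}$, so that $\theta\le\Sigma\le C$. We have $\frac d{dt}(e+\rho w)=\delta(\alpha-\beta)+\dot\rho w$. Using $\Sigma-\theta\le|\beta|$,

$$
\dot W_1=\frac{\beta\cdot[\delta(\alpha-\beta)+\dot\rho w]-\theta(\Sigma-\theta)\dot\rho}\Sigma\le\frac{|\beta|}\Sigma\Big[\delta(|\alpha|-|\beta|)+(|w|+\theta)|\dot\rho|\Big].
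$$

For small $\epsilon$, we have $(|w|+\theta)/r\le1-\theta/2$. By (23) and Young's inequality,

$$
\frac{\dot W_1}\delta\le\frac{|\beta|}\Sigma\Big[-\frac\theta2|\beta|+C\big(\mu+\sqrt Q+\sqrt\Gamma+\Gamma\big)\Big]\le-c|\beta|^2+C(\mu+Q+\Gamma). \tag{27}
$$

(f) *Derivative of $W_2$:* We have $W_2=-\mu\,\delta\chi$ and $\dot\mu=-2u\cdot\dot u=2\chi-2u\cdot\alpha$. Also,

$$
\epsilon|\dot y|\le C\delta(1+|\xi|),\qquad |\dot\rho|\le C(|\dot y|+\delta).
$$

Hence the derivative of $\delta\chi=\epsilon u\cdot(y+\rho w)$ is at most $C\delta(1+|\xi|)$ in absolute value. Since $0\le\mu\le1$,

$$
\dot W_2/\delta\le-2\chi^2+2|\chi||\alpha|+C\mu(1+|\xi|)\le-\chi^2+C(\mu+Q+\Gamma). \tag{28}
$$

(g) *Exponential convergence:* Combining (22), (27) and (28),

$$
\dot W/\delta\le Q+\sqrt Q\,|\beta|-\Gamma-\mu-\sigma c|\beta|^2-\sigma\chi^2+C\sigma(\mu+Q+\Gamma).
$$

Fix $\sigma\le1/2$, depending only on $g$, so small that $C\sigma\le1/2$ and steps (a)–(c) apply. Young's inequality gives

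$$
\dot W/\delta\le C_\sigma Q-\sigma(\Gamma+\chi^2),
$$

where $C_\sigma$ depends only on $g$.

Now $\epsilon\delta=\epsilon^2|y|/r\le2\eta(\epsilon)$. By (24), there is $\epsilon_0>0$, depending only on $g$, such that $(C_\sigma+1)Q\le\sigma(\Gamma+\chi^2)$ whenever $\epsilon\le\epsilon_0$. In the region $W\ge N$, this gives

$$
\dot W\le-\delta Q\le-c\,\epsilon(1-B^2)\,W. \tag{29}
$$

Restoring $\Delta$ leaves $\dot N$ unchanged and adds at most $C|\Delta|/\epsilon$ to $\dot W$. Along a flight, $\mathcal W$ is locally Lipschitz. Almost everywhere, its derivative equals that of a function attaining the maximum, and it is zero almost everywhere on the set where $(e,y)=0$. Thus (19) and (29) give, almost everywhere,

$$
\dot{\mathcal W}\le-c\,\epsilon(1-B^2)\,\mathcal W+C|\Delta|/\epsilon.
$$

Since $\Delta$ decays exponentially, so do $\mathcal W$, $e_x$ and $e_v$. The result follows with $\zeta_0=1/(2\epsilon_0)$. ∎
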